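\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,times}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dbl}{\mathrm{dbl}}
\newcommand{\bp}{\noindent{\bf Proof.}\ }
\newcommand{\ep}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{How Sparse Can a Rate Sampling Graph Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal rate sampling algorithms for MIMO links rely on a graph over the $D$ available (mode, rate) pairs on which the throughput is unimodal. Their regret depends on the degree of the best pair, and the graph is usually drawn by hand. We ask how sparse this graph can be, and whether another algorithm could beat every graph. We consider stationary slotted channels, and a transmitter that knows which rankings of the throughputs are possible but not their values. The smallest worst-case regret constant, for a given best pair, throughput and gap, is a weighted fractional covering number, and a simple algorithm attains it. Graphs correspond to integral covers. Our main result concerns throughput curves that depend on one SNR and pairwise cross at most $s$ times. In the worst case, the sparsest graph has $\Theta(D)$ edges for $s\le2$ and $\Theta(D\alpha(D))$ edges for $s=3$, where $\alpha$ is the inverse Ackermann function. For every fixed $s$ its size follows the Davenport--Schinzel bound, up to a constant factor for $s\le5$ and up to lower-order terms in the exponent beyond. The same bounds govern the optimal regret summed over the identity of the best pair, so the average regret constant is bounded independently of $D$ in all such models if and only if $s\le2$. We extend the bounds to modes with separate SNRs, and show that two coupled channel parameters can force the complete graph.
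\end{abstract}

\section{Introduction}

An 802.11 transmitter that adapts its rate by sampling sees only whether its packets get through. From this feedback it has to find the (mode, rate) pair, or \emph{decision}, with the highest throughput. Combes, Proutiere, Yun, Ok and Yi \cite{source} treated this task as a structured bandit problem. They assume that the decisions are the vertices of a known graph $G$ on which the throughput has no local maximum other than the global one. Their algorithm, G-ORS, then has a regret of order $\log T$, with one term in the constant for each neighbour of the best decision.

The benefit of this approach depends on $G$. In \cite{source}, a graph for two MIMO modes is assembled from empirical observations. The authors point out that $G$ should be as sparse as unimodality allows, and they expect that in practice the degree can be kept small however many decisions there are. They do not say which property of the channel would guarantee this.

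We take the channel model as given and the graph as the unknown. A channel model specifies how the decisions are ranked in each channel state, for example through packet error rate curves plotted against the SNR. These rankings alone determine which graphs make the throughput unimodal. They also survive some errors in the model: an unknown collision probability that is common to all decisions changes every throughput but no ranking. We ask two questions. \emph{How sparse can a graph be if it has to make the throughput unimodal in every state? Can an algorithm that knows the same rankings do better than every graph?}

Both questions turn out to concern covers. The neighbourhood of a decision $d$ must contain a better decision in every state where $d$ is not the best, so choosing it is a set cover problem. The optimal regret is given by the linear relaxation of that problem. When the state is a single SNR, the total size of the covers is controlled by the number of times two throughput curves can cross. Two crossings, as for logistic error curves, still allow a bounded average degree. Three crossings do not, although the average degree then grows only like the inverse Ackermann function.

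\medskip\noindent
{\bf Contributions and paper organisation.} All results concern stationary slotted channels.
\begin{enumerate}
\item Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} defines channel models and covers.
\item Section \ref{sec:low} bounds the regret from below by a fractional covering number. One bound holds at every parameter of a class of channels derived from the model. The other is a worst-case bound for the model itself.
\item Section \ref{sec:algo} presents F-ORS (F for fractional), which attains both bounds.
\item Section \ref{sec:snr} contains the main result: Davenport--Schinzel upper and lower bounds on the sparsest graph, and on the average regret, for one SNR and at most $s$ crossings. It also shows that directed graphs lose at most a factor $\lceil s/2\rceil$ in regret in this setting.
\item Section \ref{sec:mimo} treats $M$ modes with separate SNRs and increasing curves. When each mode is a single-crossing ladder of rates, there is a unique sparsest graph. It is explicit, and its average degree is below $2M$.
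\end{enumerate}

\section{Related work}\label{sec:related}

\subsection{Rate sampling and structured bandits}

Unimodal bandits on graphs were studied in \cite{yu}, and asymptotically optimal algorithms were given in \cite{source,cp14}. Later work added channel selection \cite{cp15}, or used Thompson sampling for rate selection \cite{gupta} and on graphs \cite{trinh}. Where these papers use a graph, it is given or is written down for the problem at hand. Orderings between groups of arms are considered in \cite{jedor}.

For a general structure, Graves and Lai \cite{graves} express the optimal regret as the value of a semi-infinite program, and generic algorithms aim at this value under various regularity conditions \cite{ossb,degenne,vanparys}. Theorem \ref{th:low} evaluates that program for our structure. F-ORS combines the divergence test of \cite{klucb,source} with a plug-in allocation as in \cite{ossb}, and its analysis uses a tail bound in the spirit of \cite{honda}. These works do not address how the value of the program grows with the number of decisions in an SNR model.

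\subsection{Supports, navigable graphs and envelopes}

In nearest neighbour search, a graph on which greedy search always succeeds is called navigable \cite{diwan}. The reduction of its design to one set cover problem per vertex is due to \cite{khanna} and to concurrent work cited there. Lemma \ref{lem:valid} is the same observation.

The graphs we seek are also \emph{supports}: every initial segment of every ranking must induce a connected subgraph. Pseudo-disks have planar supports \cite{pyrga,raman}, and a linear bound for curves with two crossings can be deduced from this. For $s\ge3$ crossings, the best published bound we know comes from the kinetic tournament \cite{basch}. The matches that it plays form a support with $O(\lambda_s(D)\log D)$ edges, where $\lambda_s$ is the Davenport--Schinzel function. A similar logarithm appears in the spanners of \cite{chan}. Theorem \ref{th:main} removes the logarithm and gives the matching lower bound. Its upper bound is a reduction to double Davenport--Schinzel sequences, whose length was determined by Pettie \cite{pettie}. Its lower bound adapts the classical realisation of a sequence as an envelope \cite{sharir}.

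\section{Models and Objectives}\label{sec:model}

\subsection{Transmissions and regret}

We use the slotted system of \cite{source}. There is a set $\cD$ of $D\ge2$ decisions. Decision $d$ has a known rate $r_d>0$, an unknown success probability $\theta_d\in[0,1]$, and throughput $\mu_d=r_d\theta_d$. One decision is selected in each slot, and its success or failure is observed. Given the selected decision, the outcome is independent of the past. The best decision $d^\star$ is assumed to be unique, and we write $\mu^\star=\mu_{d^\star}$ and $\Delta_d=\mu^\star-\mu_d$. If $t_d(n)$ counts the selections of $d$ before slot $n$, the regret of an algorithm $\pi$ is
$$
R^\pi(T)=\sum_d\Delta_d\,\EE[t_d(T+1)].
$$
An algorithm is \emph{uniformly good} on a class of parameters if $R^\pi(T)=o(T^a)$ for every $a>0$ and every parameter of the class.

Let $I(p,q)$ be the Kullback--Leibler divergence between Bernoulli distributions. For $p,v\ge0$, define
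$$
J_e(p,v)=\begin{cases}0&\text{if }v\le r_ep,\\ I(p,v/r_e)&\text{if }r_ep<v<r_e,\\ +\infty&\text{otherwise.}\end{cases}
$$
This function is nonincreasing in $p$ and nondecreasing in $v$. The \emph{cost} of ruling out $e\ne d^\star$ is
$$
g_e(\theta)=\frac{\Delta_e}{J_e(\theta_e,\mu^\star)},
$$
with $1/\infty=0$. It is continuous at every $\theta$ with a unique best decision.

For a graph $G$ on $\cD$ with neighbourhoods $\cN_G(d)$, let $\cU_G$ be the set of parameters under which every suboptimal decision has a better neighbour. The regret constant of G-ORS on $\cU_G$ is $c_G(\theta)=\sum_{e\in\cN_G(d^\star)}g_e(\theta)$ \cite{source,cp14}.

\subsection{Channel models}

A \emph{channel model} is a set $\cX$ of states, together with a strict ranking $\succ_x$ of $\cD$ for each $x\in\cX$. We say that $e$ \emph{beats} $d$ at $x$ if $e\succ_xd$. Typically the rankings come from nominal throughput curves $f_d$: then $e\succ_xd$ means $f_e(x)>f_d(x)$, and states with ties are discarded.

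The transmitter knows the model. It knows neither the state nor the numerical values of the throughputs. In other words, it knows that $\theta$ belongs to
$$
\Theta_\cX=\{\theta:\ \text{for some }x\in\cX\text{ and all }d,e,\ \ \mu_e>\mu_d\iff e\succ_xd\}.
$$
We do not assume that success probabilities decrease with the rate, but see the remark after Theorem \ref{th:minimax}.

\subsection{Graphs and covers}

A graph $G$ is \emph{valid} if $\Theta_\cX\subset\cU_G$. Graphs are undirected unless stated otherwise. For a directed graph, neighbours are out-neighbours. Let
$$
A_x(d)=\{e:e\succ_xd\},\qquad \cA(d)=\{A_x(d):x\in\cX\}\setminus\{\emptyset\}.
$$
A \emph{cover} of $d$ is a subset of $\cD\setminus\{d\}$ that meets every member of $\cA(d)$. A \emph{fractional cover} is a vector $w\in[0,1]^{\cD\setminus\{d\}}$ with $\sum_{e\in A}w_e\ge1$ for every $A\in\cA(d)$. Given costs $g_e\ge0$, let $\tau(d;g)$ be the least cost of a cover, and $\tau^*(d;g)$ the least value of $\sum_eg_ew_e$ over fractional covers. For unit costs we write $\tau(d)$ and $\tau^*(d)$.

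Finally, let $\Theta^+\supset\Theta_\cX$ be the set of parameters with a unique best decision such that, for every suboptimal $d$, the set $\{e:\mu_e>\mu_d\}$ contains a member of $\cA(d)$.

\begin{lemma}\label{lem:valid}
A graph is valid if and only if $\cN_G(d)$ is a cover of $d$ for every $d$. The least number of edges of a valid graph lies between $\frac12\sum_d\tau(d)$ and $\sum_d\tau(d)$. The class $\Theta^+$ is the intersection of the classes $\cU_G$ over all valid directed graphs.
\end{lemma}

\bp The first claim restates the definitions. The second follows by summing degrees, and by joining each $d$ to a smallest cover. For the third, let $d$ be suboptimal and $B=\{e:\mu_e>\mu_d\}$. If $B$ contains a member of $\cA(d)$, it meets every cover of $d$. If not, $\cD\setminus(B\cup\{d\})$ is a cover that $B$ does not meet. \ep

Thus $\Theta^+$ expresses what all valid graphs say together. Graphical unimodality is the special case where $\cX$ consists of all rankings that are unimodal on a connected graph $G$. The minimal members of $\cA(d)$ are then the singletons $\{e\}$ with $e\in\cN_G(d)$, and $\Theta^+=\cU_G$.

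\section{Lower bound on regret}\label{sec:low}

Proofs that are not given in the text are in the appendix.

\begin{theorem}\label{th:low}
Let $\pi$ be uniformly good on $\Theta^+$. For every $\theta\in\Theta^+$,
$$
\liminf_{T\to\infty}\frac{R^\pi(T)}{\log T}\ge c(\theta):=\tau^*\big(d^\star;g(\theta)\big).
$$
\end{theorem}

An algorithm designed for the smaller class $\Theta_\cX$ may beat $c(\theta)$ at some parameters, by comparing suboptimal decisions with each other. In the worst case this gains nothing. Fix $0<\Delta<\mu<\min_er_e$ and a decision $d$ that is best in some state. Define
$$
\Theta_\cX(d)=\{\theta\in\Theta_\cX:\ \mu_d=\mu,\ \ \mu_e\le\mu-\Delta\text{ for all }e\ne d\},
\qquad
h_e=\frac{\Delta}{I\big(\frac{\mu-\Delta}{r_e},\frac{\mu}{r_e}\big)} .
$$
For small $\Delta$, $h_e$ is close to $2\mu(r_e-\mu)/\Delta$.

\begin{theorem}\label{th:minimax}
Let $\pi$ be uniformly good on $\Theta_\cX$. Then
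$$
\sup_{\theta\in\Theta_\cX(d)}\ \liminf_{T\to\infty}\frac{R^\pi(T)}{\log T}\ge\tau^*(d;h).
$$
\end{theorem}

The proof uses only throughputs in an arbitrarily small neighbourhood of $[\mu-\Delta,\mu]$. Suppose that any two rates of the same mode differ by a factor larger than $\mu/(\mu-\Delta)$. Then these parameters have success probabilities that decrease with the rate in each mode. So the bound also holds under the monotonicity assumption of \cite{source}.

\section{An asymptotically optimal algorithm}\label{sec:algo}

G-ORS tests each neighbour of the empirical leader until it has gathered about $\log n$ units of evidence against it. F-ORS asks only for $w_e\log n$ units against $e$, where $w$ is a fractional cover of the leader. This suffices because the leader can be wrong only if a whole set $A\in\cA(d)$ beats it, and the evidence against the members of $A$ adds up.

Let $\hat\theta_e(n)$ and $\hat\mu_e(n)=r_e\hat\theta_e(n)$ be the empirical means before slot $n$. For each decision $d$ and slot $u\ge1$, we define a fractional cover $w^d(u)$ of $d$. If $u>D$ and $d$ is the unique maximiser of $\hat\mu(u)$, it is a cheapest fractional cover for the costs $g(\hat\theta(u))$. Otherwise it is the all-ones vector. The exploration budgets are
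$$
W^d_e(n)=\sum_{u=1}^n\frac{w^d_e(u)}{u}.
$$
Averaging the covers over time in this way deals with the case where the cheapest cover is not unique.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1} F-ORS
\smallskip\hrule\smallskip
\noindent In slots $1,\dots,D$, select each decision once. In slot $n>D$:
\begin{enumerate}
\item If $\min_et_e(n)<\sqrt{\log n}$, select a decision with the smallest count $t_e(n)$.
\item Otherwise, let $L$ maximise $\hat\mu(n)$, and let
$$
U=\big\{e\ne L:\ t_e(n)\,J_e\big(\hat\theta_e(n),\hat\mu_L(n)\big)<W^L_e(n)\big\}.
$$
Select a decision with the smallest count in $U\cup\{L\}$.
\end{enumerate}
\hrule\medskip

\begin{theorem}\label{th:up}
For every channel model and every $\theta\in\Theta^+$, F-ORS satisfies
$$
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le c(\theta).
$$
If each $w^d(u)$ is instead fixed to the indicator of a cover $C(d)$, the same holds with $\sum_{e\in C(d^\star)}g_e(\theta)$ in place of $c(\theta)$.
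\end{theorem}

Let $V(d)$ be the infimum, over algorithms that are uniformly good on $\Theta_\cX$, of the supremum over $\Theta_\cX(d)$ of $\limsup_TR^\pi(T)/\log T$.

\begin{corollary}\label{cor:V}
For every $d$ that is best in some state, $V(d)=\tau^*(d;h)$, and F-ORS attains this value.
\end{corollary}

\bp The function $I(\cdot,q)$ is convex and vanishes at $q$, so $(q-p)/I(p,q)$ is nondecreasing in $p<q$. Hence $g_e(\theta)\le h_e$ on $\Theta_\cX(d)$. Now apply Theorems \ref{th:minimax} and \ref{th:up}. \ep

In general F-ORS can be far better than G-ORS on any valid graph. If $D=2k+1$ and $\cA(d)$ consists of all $k$-subsets of the other decisions, then $\tau^*(d)=2$, whereas $d$ has degree at least $k+1$ in every valid graph.

\section{Channels with a single SNR}\label{sec:snr}

A model has \emph{order $s$}, for $s\ge1$, if its states are linearly ordered and any two decisions change their relative order at most $s$ times. This is the case when the $f_d$ are continuous functions of $x\in\RR$ and any two of them meet in at most $s$ points. Two common families, with $x$ the logarithm of the SNR and $a_d>0$, are
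$$
f_d(x)=\frac{r_d}{1+e^{-a_d(x-b_d)}}\qquad\text{and}\qquad f_d(x)=r_d\exp\big(-e^{-a_d(x-b_d)}\big).
$$
The first describes logistic error curves. The second describes outage under Weibull fading, which includes Rayleigh fading. Distinct curves from either family form a model of order 2, whatever the rates, slopes and thresholds. Indeed $1/f_d-1/f_e$ in the first case, and $\log f_d-\log f_e$ in the second, is a linear combination of $1$, $e^{-a_dx}$ and $e^{-a_ex}$, and so has at most two zeros.

\subsection{The sparsest graph}

Consider words over $n$ letters in which adjacent letters differ. Let $\lambda_s(n)$ be the maximum length of such a word with no subsequence $abab\cdots$ of length $s+2$, where $a\ne b$. These words are the Davenport--Schinzel sequences of order $s$. Let $\lambda_s^\dbl(n)$ be the maximum length when the forbidden subsequence is $abbaabb\cdots$, obtained from the previous one by doubling every letter except the first and the last. By \cite[Theorem 1.3]{pettie}, for fixed $s$, both $\lambda_s(n)$ and $\lambda_s^\dbl(n)$ are
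\begin{equation}\label{eq:ds}
\begin{cases}
\Theta(n)&s\le2,\\
\Theta(n\alpha(n))&s=3,\\
\Theta(n2^{\alpha(n)})&s=4,\\
\Theta(n\alpha(n)2^{\alpha(n)})&s=5,\\
n\,2^{\alpha(n)^t/t!+O(\alpha(n)^{t-1})}&s\ge6,\quad t=\lfloor(s-2)/2\rfloor.
\end{cases}
\end{equation}
The same estimates therefore hold for both of
$$
\overline\Lambda_s(n)=\lambda_s^\dbl(n)+\lambda_s(n)+2n,\qquad
\underline\Lambda_s(n)=\frac{\lambda_s(n)-1}{\lceil s/2\rceil}.
$$

\begin{theorem}\label{th:main}
Let $s\ge1$ and $D\ge2$.
\begin{enumerate}
\item[(i)] In every model of order $s$, $\sum_d\tau(d)\le\overline\Lambda_s(D)$. In particular there is a valid graph with at most $\overline\Lambda_s(D)$ edges.
\item[(ii)] For any rates, there is a model of order $s$, given by continuous increasing curves, in which every decision is best in some state and $\sum_d\tau^*(d)\ge\underline\Lambda_s(D)$. Every valid graph for it has at least $\underline\Lambda_s(D)/2$ edges.
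\item[(iii)] If $s=1$, then $\tau(d)\le2$ for every $d$. If $s=2$, a decision that is best in some state can have $\tau^*(d)=D-1$.
\end{enumerate}
\end{theorem}

The difficulty in (i) is that every curve must be covered, including where it lies far below the best one. The complexity of the upper envelope says nothing about these parts. We build each cover greedily from left to right, and record the states at which a new neighbour is needed. Between two such states, the curve rises above each other curve at least once. When the records of all the curves are merged, they therefore form a double Davenport--Schinzel sequence, once immediate repetitions are removed.

\subsection{Consequences for regret}

Combining Theorem \ref{th:main} with Corollary \ref{cor:V} gives a statement about all algorithms.

\begin{corollary}\label{cor:avg}
In every model of order $s$ in which each decision is best in some state,
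$$
\frac1D\sum_dV(d)\le\frac{\overline\Lambda_s(D)}{D}\max_eh_e .
$$
There is such a model in which
$$
\frac1D\sum_dV(d)\ge\frac{\underline\Lambda_s(D)}{D}\min_eh_e .
$$
\end{corollary}

The assumption that each decision is best somewhere is harmless, because the transmitter can discard the other decisions. Now fix $\mu$ and $\Delta$, and let the rates range over a fixed compact subset of $(\mu,\infty)$. The average regret constant is then bounded independently of $D$, over all models of order $s$, if and only if $s\le2$. For $s=3$ its largest value is $\Theta(\alpha(D))$. By Theorem \ref{th:main}(iii), the average can be replaced by a maximum over $d$ only when $s=1$.

With a single SNR, little is lost by using a graph.

\begin{theorem}\label{th:gap}
In a model of order $s$, let $d$ be best in some state. For all costs $g\ge0$,
$$
\tau^*(d;g)\le\tau(d;g)\le\lceil s/2\rceil\,\tau^*(d;g).
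$$
\end{theorem}

\bp The ranking changes finitely often, so we may assume that there are finitely many states. Arrange them on a cycle. Around the cycle, the order of $d$ and $e$ changes an even number of times, and at most $s+1$ times. Cut the cycle at a state where $d$ is best. The states where $e$ beats $d$ now form at most $\lceil s/2\rceil$ intervals.

Given a fractional cover $w$, assign cost $g_e$ and weight $w_e$ to each of these intervals. This fractionally covers the states where $d$ is not best, at cost at most $\lceil s/2\rceil\sum_eg_ew_e$. The incidence matrix of points and intervals is totally unimodular \cite{schrijver}. So some family of intervals covers these states at no greater cost, and the decisions to which they belong form a cover of $d$. \ep

In particular, suppose that $s\le2$, and join each $d$ by arcs to a cheapest cover for the costs $h$. The graph-based variant in Theorem \ref{th:up} then attains $V(d)$ exactly, for all $d$ at once. This directed graph may depend on $\mu$ and $\Delta$.

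\section{Extension to MIMO systems}\label{sec:mimo}

\subsection{Modes with separate SNRs}

Different modes may see different effective SNRs \cite{halperin}. Consider $M$ modes with $K\ge2$ decisions each, so that $D=MK$. The state is $x\in\RR^M$, and decision $(m,k)$ has nominal throughput $f_{m,k}(x_m)$. We assume that each $f_{m,k}$ is continuous, strictly increasing, and tends to 0 at $-\infty$, and that two curves of the same mode meet in at most $s$ points. We call this an \emph{$M$-mode model of order $s$}.

Let $F_m=\max_kf_{m,k}$. The real line splits into at most $\lambda_s(K)$ maximal intervals, open on the right, on each of which one decision attains $F_m$ \cite{sharir}. The images of these intervals under $F_m$ partition $(0,\sup F_m)$. We call them the \emph{operating ranges} of the corresponding decisions. Two decisions of different modes \emph{overlap} if an operating range of one meets an operating range of the other.

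\begin{theorem}\label{th:mimo}
Consider an $M$-mode model of order $s$.
\begin{enumerate}
\item[(i)] Take a valid graph for each mode on its own, and add an edge between every two overlapping decisions. The resulting graph is valid. Every valid graph contains all the added edges.
\item[(ii)] We have $\sum_d\tau(d)\le M\overline\Lambda_s(K)+M(M-1)(2\lambda_s(K)-1)$.
\item[(iii)] For any rates, there is such a model in which every decision is best in some state and $\sum_d\tau^*(d)\ge M^2\underline\Lambda_s(K)$.
\end{enumerate}
\end{theorem}

For $s\le5$, the worst-case average degree is thus $\Theta(M\lambda_s(K)/K)$. The average regret constant has the same order when $\mu$, $\Delta$ and the rates are as in the discussion of Corollary \ref{cor:avg}. For rate ladders, the answer is exact.

\begin{corollary}\label{cor:ladder}
Suppose that $s=1$ and that every decision is the unique best of its mode at some SNR. Let $G$ join overlapping decisions, and decisions of the same mode with consecutive operating ranges. Then $G$ is valid, it is contained in every valid graph, and its average degree is less than $2M$. Moreover $\Theta^+=\cU_G$, $c(\theta)=c_G(\theta)$, and $V(d)=\sum_{e\in\cN_G(d)}h_e$.
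\end{corollary}

This graph consists of one path per mode, with cross links between decisions that are useful at comparable throughputs. The corollary gives conditions under which a graph of the kind used in \cite{source} is the right one, and a rule for placing its edges.

\subsection{Two coupled parameters}

The separation of the SNRs cannot simply be dropped.

\begin{proposition}\label{prop:two}
For every $D$ and any rates, there is a model whose states range over a rectangle of $\RR^2$, with the following properties. Each curve is smooth and increasing in both coordinates. Along any line, two decisions change their order at most twice. Every decision is best in some state and has $\tau^*(d)=D-1$. In particular, only the complete graph is valid.
\end{proposition}

\bp Let $\cD=\{1,\dots,D\}$, and let $\phi$ be a smooth increasing bijection from $\RR$ to $(0,\min_er_e)$. On $[0,2D]\times[0,D^2]$, set
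$$
f_d(x)=\phi\big(C(x_1+x_2)-p_d(x)^2\big),\qquad p_d(x)=x_2-dx_1+d^2,
$$
with $C$ large enough for monotonicity. Along a line, comparisons are decided by polynomials of degree at most 2. For $d\ne e$, at the interior point $(d+e,de)$ we have $p_j=(j-d)(j-e)$, which vanishes only for $j\in\{d,e\}$. The affine functions $p_d$ and $p_e$ have independent gradients. So there are states near this point where $e$ is first and $d$ is second. Hence $\{e\}\in\cA(d)$. \ep

\section{Conclusion}

When the transmitter knows only the possible rankings of the decisions, the worst-case cost of exploration is a fractional covering number, and the graphs used by G-ORS are its integral solutions. With one SNR, the average degree and the average regret follow the Davenport--Schinzel bounds. This supports the expectation of \cite{source} for logistic and outage curves, on average over the best decision. It also shows where that expectation fails: for the maximum degree at two crossings, and for the average degree at three.

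Our extremal models are constructed, and we do not claim that measured 802.11 curves realise them. For $s\ge6$, we do not know whether the two bounds of Theorem \ref{th:main} are within a constant factor of each other. We have not considered non-stationary channels.

\appendix

\section{Proofs of Theorems \ref{th:low} and \ref{th:minimax}}

We use the standard change of measure inequality \cite{lai,graves,gms}. If $\pi$ is uniformly good on a class containing $\theta$ and $\theta'$, and these parameters have different best decisions, then
$$
\liminf_{T\to\infty}\frac1{\log T}\sum_e\EE_\theta[t_e(T+1)]\,I(\theta_e,\theta'_e)\ge1 .
$$
Suppose that $\rho(\theta)=\liminf_TR^\pi(T)/\log T$ is finite. Take a subsequence that attains it, and along which $\EE_\theta[t_e(T+1)]/\log T$ converges to some $\eta_e<\infty$ for every $e\ne d^\star$. Then
\begin{equation}\label{eq:eta}
\rho(\theta)=\sum_{e\ne d^\star}\eta_e\Delta_e,\qquad\sum_{e\ne d^\star}\eta_eI(\theta_e,\theta'_e)\ge1,
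\end{equation}
for every such $\theta'$ with $\theta'_{d^\star}=\theta_{d^\star}$ and finite divergences.

\medskip\noindent{\bf Proof of Theorem \ref{th:low}.}
We may assume that $\rho(\theta)<\infty$. Let $A=A_x(d^\star)$ be nonempty, and suppose that $r_e>\mu^\star$ for all $e\in A$. For small $\epsilon>0$, let $\theta'$ agree with $\theta$ outside $A$. Give the members of $A$ distinct throughputs in $(\mu^\star,\mu^\star+\epsilon)$, ordered as in $\succ_x$.

We check that $\theta'\in\Theta^+$. For $e\in A\cup\{d^\star\}$, the set of decisions better than $e$ under $\theta'$ is exactly $A_x(e)$. Any other $e$ is suboptimal under $\theta$, and its set of better decisions can only grow when $\theta$ is replaced by $\theta'$.

Letting $\epsilon\to0$ in (\ref{eq:eta}) gives $\sum_{e\in A}\eta_eJ_e(\theta_e,\mu^\star)\ge1$. Put $w_e=\min\{1,\eta_eJ_e(\theta_e,\mu^\star)\}$ if $r_e>\mu^\star$, and $w_e=1$ otherwise. Then $w$ is a fractional cover of $d^\star$. Since $g_e(\theta)=0$ when $r_e\le\mu^\star$, its cost is at most $\sum_e\eta_e\Delta_e=\rho(\theta)$. \ep

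\noindent{\bf Proof of Theorem \ref{th:minimax}.}
Let $\rho$ be the supremum in the statement, and assume that it is finite. Let $d$ be best at $x_0$. For small $\epsilon>0$, define $\theta^\epsilon\in\Theta_\cX(d)$ as follows. Decision $d$ has throughput $\mu$. The others have distinct throughputs in $H_\epsilon=(\mu-\Delta-\epsilon,\mu-\Delta)$, ordered as in $\succ_{x_0}$. Let $\eta^\epsilon$ be the vector of (\ref{eq:eta}) for $\theta^\epsilon$. Since $\Delta\sum_e\eta^\epsilon_e\le\rho$, these vectors converge to some $\eta$ along a sequence $\epsilon\to0$, and $\Delta\sum_e\eta_e\le\rho$.

Let $A=A_x(d)$ be nonempty. Define $\theta'$ by keeping $d$ at $\mu$, placing $A$ in $(\mu,\mu+\epsilon)$, and placing the remaining decisions in $H_\epsilon$, all ordered as in $\succ_x$. Then $\theta'\in\Theta_\cX$. As $\epsilon\to0$, the divergence $I(\theta^\epsilon_e,\theta'_e)$ tends to $\Delta/h_e$ for $e\in A$, and to 0 otherwise. So (\ref{eq:eta}) gives $\sum_{e\in A}\eta_e\Delta/h_e\ge1$. Therefore $w_e=\min\{1,\eta_e\Delta/h_e\}$ defines a fractional cover with $\sum_eh_ew_e\le\rho$. \ep

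\section{Proof of Theorem \ref{th:up}}

We may generate the outcomes from independent i.i.d.\ sequences, one for each decision. Let $\hat\theta_{e,i}$ be the mean of the first $i$ outcomes of $e$. Take $\delta>0$ so small that
\begin{equation}\label{eq:sep}
r_d(\theta_d+\delta)<r_e(\theta_e-\delta)\quad\text{whenever }\mu_d<\mu_e .
\end{equation}
Let $N$ be the least positive integer such that $|\hat\theta_{e,i}-\theta_e|\le\delta$ for all $e$ and all $i\ge N$. By Hoeffding's inequality, $\EE[N]<\infty$. Define
$$
Z_e=\sup_{i\ge1}\ i\,J_e\big(\hat\theta_{e,i},\,r_e(\theta_e-\delta)\big)
$$
if $\theta_e>\delta$, and $Z_e=0$ otherwise. Let $n_0=\exp(\sum_eZ_e)$.

\begin{lemma}\label{lem:n0}
$\EE[n_0]<\infty$.
\end{lemma}

\bp By independence, it suffices to show that $\EE[e^{Z_e}]<\infty$. Let $p=\theta_e$ and $q=p-\delta$. We may assume that $0<q<p<1$, since otherwise $Z_e=0$ almost surely. Put $\beta=\delta^2/I(0,q)$. The difference $I(u,p)-I(u,q)$ is decreasing in $u$. So for $u\le q$, Pinsker's inequality gives
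$$
I(u,p)\ge I(u,q)+I(q,p)\ge I(u,q)+2\delta^2\ge(1+\beta)I(u,q)+\delta^2 .
$$
Let $z>0$. If the $i$-th term of the supremum exceeds $z$, then $\hat\theta_{e,i}<u$, where $u<q$ solves $iI(u,q)=z$. By Chernoff's bound, this has probability at most $e^{-iI(u,p)}\le e^{-(1+\beta)z-i\delta^2}$. Summing over $i$ gives $\PP[Z_e>z]\le\delta^{-2}e^{-(1+\beta)z}$. \ep

Call a slot $n$ \emph{regular} if $n>\max(D,n_0)$, step 2 is used, and the selected decision has count at least $N$. In a regular slot, every member of $U\cup\{L\}$ has count at least $N$, so its success probability is estimated to within $\delta$.

\medskip\noindent\underline{In a regular slot, $L=d^\star$.}
Suppose not. Since $\theta\in\Theta^+$, there is $A\in\cA(L)$ whose members are all better than $L$. By (\ref{eq:sep}), $\hat\mu_L(n)<r_a(\theta_a-\delta)$ for every $a\in A$. Hence
$$
\sum_{a\in A}t_a(n)J_a\big(\hat\theta_a(n),\hat\mu_L(n)\big)\le\sum_{a\in A}Z_a<\log n<\sum_{u=1}^n\frac1u\le\sum_{a\in A}W^L_a(n).
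$$
The last inequality holds because each $w^L(u)$ is a fractional cover of $L$. So some $a\in A$ belongs to $U$. Then $\hat\mu_a(n)\ge r_a(\theta_a-\delta)>\hat\mu_L(n)$, which contradicts the choice of $L$.

\medskip\noindent\underline{Bound on the counts.}
For $e\ne d^\star$, let $J_e^\delta=J_e\big(\theta_e+\delta,\,r_{d^\star}(\theta_{d^\star}-\delta)\big)$, which is positive by (\ref{eq:sep}). Consider the last slot $n\le T$ in which $e$ is selected. If it is regular, then $L=d^\star$ and $e\in U$, so $t_e(n)\le W^{d^\star}_e(T)/J^\delta_e$. If it is not, then $t_e(n)\le\max\{D,n_0,N,\sqrt{\log T}\}$. Lemma \ref{lem:n0} now gives
\begin{equation}\label{eq:R}
R(T)\le\sum_{e\ne d^\star}\frac{\Delta_e}{J_e^\delta}\,\EE[W^{d^\star}_e(T)]+O(\sqrt{\log T}).
\end{equation}
As $\delta\to0$, $\Delta_e/J_e^\delta\to g_e(\theta)$. Also $W^{d^\star}_e(T)\le1+\log T$. It follows that
$$
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\limsup_{T\to\infty}\frac1{\log T}\sum_{u=1}^T\frac1u\,\EE\Big[\sum_eg_e(\theta)w_e^{d^\star}(u)\Big].
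$$
This proves the claim about fixed covers.

\medskip\noindent\underline{Convergence of the cost.}
Step 1 makes all the counts tend to infinity, so $\hat\theta(u)\to\theta$ almost surely. Thus for all large $u$, $d^\star$ is the unique maximiser of $\hat\mu(u)$. The weights lie in $[0,1]$, so for these $u$,
$$
c(\theta)\le\sum_eg_e(\theta)w_e^{d^\star}(u)\le c(\theta)+2\|g(\hat\theta(u))-g(\theta)\|_1 .
$$
The last term tends to 0 by continuity of $g$. By bounded convergence, the expectation in the previous display tends to $c(\theta)$ as $u\to\infty$, and the theorem follows. \ep

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\subsection{The upper bound}

The ranking changes at most $s\binom D2$ times, so we may assume that $\cX$ is a finite interval of integers.

\medskip\noindent\underline{Witnesses.}
Fix $d$, and let $Y$ be the set of states where $d$ is not best. If $Y$ is not empty, let $x_1=\min Y$. Given $x_i$, let $y_i$ be the largest state such that a single decision $e_i$ beats $d$ at every state of $[x_i,y_i]$. Let $x_{i+1}$ be the smallest state of $Y$ after $y_i$, and stop if there is none. Call the states $x_i$ the \emph{witnesses} of $d$, and let $p(d)$ be their number.

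The decisions $e_i$ form a cover, so $\tau(d)\le p(d)$. By the maximality of $y_i$, no decision beats $d$ throughout $[x_i,x_{i+1}]$. Hence:
\begin{quote}
$(*)$\quad If $x<x'$ are witnesses of $d$ and $e\ne d$, then $d$ beats $e$ at some state of $[x,x']$.
\end{quote}
List all pairs $(x,d)$ such that $x$ is a witness of $d$, other than its first and its last. Sort the list by $x$, breaking ties arbitrarily. Let $S$ be the word formed by the second coordinates. Then $\sum_dp(d)\le|S|+2D$.

\medskip\noindent\underline{$S$ avoids the doubled alternation.}
Suppose that $S$ contains $abbaabb\cdots$, made of $s+2$ groups of equal letters. Each inner group provides two witnesses of its letter. To the first group, add the first witness of its letter. To the last group, add the last witness of its letter. We obtain states
$$
z_1<z_1'\le z_2<z_2'\le\dots\le z_{s+2}<z_{s+2}',
$$
where $z_j$ and $z_j'$ are witnesses of $a$ for odd $j$, and of $b$ for even $j$.

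By $(*)$, each interval $[z_j,z_j']$ contains a state where $a$ beats $b$ if $j$ is odd, and where $b$ beats $a$ if $j$ is even. These states are nondecreasing in $j$. Consecutive ones are distinct, because they order $a$ and $b$ differently. So $a$ and $b$ change order at least $s+1$ times, a contradiction.

\medskip\noindent\underline{$S$ has few immediate repetitions.}
Let $b(x)$ be the best decision at $x$. With repetitions collapsed, the word $(b(x))_{x\in\cX}$ is a Davenport--Schinzel sequence of order $s$. So there are fewer than $\lambda_s(D)$ states $z$ with $b(z)\ne b(z+1)$.

Suppose that $(x,d)$ and $(x',d)$ are consecutive in the list. Then $x<x'$ and $b(x)\ne d$. By $(*)$, the decision $b(x)$ is not best throughout $[x,x']$. Hence $[x,x')$ contains a state $z$ with $b(z)\ne b(z+1)$. The intervals $[x,x')$ that come from different consecutive pairs of the list are disjoint. So $S$ has fewer than $\lambda_s(D)$ immediate repetitions.

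Collapsing these repetitions leaves a word of length at most $\lambda_s^\dbl(D)$. Therefore
$$
\sum_d\tau(d)\le\lambda_s^\dbl(D)+\lambda_s(D)+2D .
$$
Together with Lemma \ref{lem:valid}, this proves (i).

\subsection{The lower bound}\label{app:constr}

Let $u_1\cdots u_\ell$ be a Davenport--Schinzel sequence of order $s$ that uses every letter of $\cD$. At position $i$, rank first the letters that occur in $u_i\cdots u_\ell$, in the order of their first occurrence there. Rank the other letters below them, in decreasing order of their last occurrence in $u$.

Of two letters $a$ and $b$, the higher at position $i$ is the one that comes first in $u_i\cdots u_\ell$. If neither occurs there, it is the one that comes last in $u$. The restriction of $u$ to $\{a,b\}$ has at most $s+1$ runs, so $a$ and $b$ change order at most $s$ times.

Let $\kappa_d(i)\in\{1,\dots,D\}$ be the rank of $d$ at position $i$, with 1 the highest. Extend $\kappa_d$ linearly between integers, and as a constant on each side of $[1,\ell]$. With $\phi$ as in Proposition \ref{prop:two}, put
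$$
f_d(x)=\phi\big(Dx-\kappa_d(x)\big).
$$
These curves are continuous and strictly increasing, and tend to 0 at $-\infty$. Two of them meet once in $(i,i+1)$ if their order differs at $i$ and $i+1$, and nowhere else. So they meet at most $s$ times. At $x=i$ the best decision is $u_i$, and for $i<\ell$ the second best is $u_{i+1}$. On $[i,i+1]$, every other curve stays below that of $u_{i+1}$. Hence the upper envelope has exactly $\ell$ pieces, labelled $u_1,\dots,u_\ell$.

We have $\{u_i\}\in\cA(u_{i+1})$, so every fractional cover of $u_{i+1}$ gives weight 1 to $u_i$. If an ordered pair $(a,b)$ occurs $j$ times as $(u_i,u_{i+1})$, then $u$ contains an alternation of length $2j$. Thus $2j\le s+1$, that is, $j\le\lceil s/2\rceil$. There are therefore at least $(\ell-1)/\lceil s/2\rceil$ distinct such pairs, and $\sum_d\tau^*(d)$ is at least this number. A longest sequence uses every letter and has $\ell=\lambda_s(D)$. This proves (ii).

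For (iii), let $s=1$. The states where $e$ beats $d$ form an initial or a final segment of $\cX$. A decision with the longest initial segment and one with the longest final segment together cover $d$. For $s=2$, apply the construction above to $u=1\,2\,1\,3\,1\cdots D\,1$. Then $\{j\}\in\cA(1)$ for every $j\ne1$. \ep

\section{Proofs for MIMO systems}

\noindent{\bf Proof of Theorem \ref{th:mimo}.}
(i) Let $d$ belong to mode $m$, and suppose that it is not best at $x$. If it is not best within its mode, it has a better neighbour in that mode. Otherwise $v=f_d(x_m)=F_m(x_m)$ lies in an operating range of $d$, and $0<v<F_{m'}(x_{m'})$ for some $m'\ne m$. So $v=F_{m'}(y)$ for some $y<x_{m'}$. Let $e$ be the decision of mode $m'$ that has $v$ in an operating range. Then $d$ and $e$ overlap, and
$$
f_e(x_{m'})>f_e(y)=v .
$$
Hence the graph is valid.

Conversely, let $d$ and $e$ overlap, and let $m$ and $m'$ be their modes. Operating ranges are open on the right, so the intersection contains an open interval. Choose $v$ in it such that $d$ is the unique best of its mode at $F_m^{-1}(v)$, and $e$ is the unique best of its mode at $F_{m'}^{-1}(v)$. This excludes only finitely many values of $v$. Take $x_m$ and $x_{m'}$ near these two points, and all other coordinates very negative. Then $d$ and $e$ are the two best decisions, and small changes of $x_m$ put them in either order. A further small perturbation removes any ties. Thus
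\begin{equation}\label{eq:forced}
\{e\}\in\cA(d)\quad\text{and}\quad\{d\}\in\cA(e),
\end{equation}
and every valid graph contains the edge $de$.

(ii) By the proof of (i), a cover of $d$ within its mode, together with the decisions that overlap $d$, is a cover of $d$. By Theorem \ref{th:main}, the covers within modes contribute at most $M\overline\Lambda_s(K)$. Now take two modes with $n_1$ and $n_2$ operating ranges. A nonempty intersection of two ranges is determined by its left endpoint, which is either 0 or a left endpoint of one of the ranges. So there are at most $n_1+n_2-1\le2\lambda_s(K)-1$ overlapping pairs, and each contributes to two covers.

(iii) Take the $K$ curves $f_k$ of Appendix \ref{app:constr}, for a longest sequence $u$ and with $\phi$ taking values in $(0,\underline r)$, where $\underline r$ is the smallest of all the rates. Let $v_1<\dots<v_{\ell-1}$ be the heights of the breakpoints of their envelope. Choose increasing homeomorphisms $\psi_1,\dots,\psi_M$ of $(0,\underline r)$ such that
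$$
\psi_1(v_1)<\dots<\psi_M(v_1)<\psi_1(v_2)<\dots<\psi_M(v_2)<\cdots,
$$
and let $f_{m,k}=\psi_m\circ f_k$. For $m<m'$, the values between $\psi_m(v_i)$ and $\psi_{m'}(v_i)$ lie in operating ranges of both $(m,u_{i+1})$ and $(m',u_i)$. So each pair of modes has at least $\underline\Lambda_s(K)$ overlapping pairs of decisions. By (\ref{eq:forced}), each of these forces two weights to equal 1.

When all SNRs but one are very negative, the remaining mode is on top. So every decision is best in some state, and each mode has at least $\underline\Lambda_s(K)$ forced weights of its own. The total is at least $\big(M(M-1)+M\big)\underline\Lambda_s(K)$. \ep

\noindent{\bf Proof of Corollary \ref{cor:ladder}.}
Since $\lambda_1(K)=K$, each decision has exactly one operating range. Number the decisions of a mode in the order of their ranges. Curves $k$ and $k+1$ meet at a breakpoint $y_k$ of the envelope, and nowhere else. So $k+1$ beats $k$ to the right of $y_k$, and $k$ beats $k+1$ to the left of it. The path is therefore valid for the mode, and $G$ is valid by Theorem \ref{th:mimo}(i).

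No third curve $j$ passes through the envelope at $y_k$. If $j>k+1$, it would meet curve $k+1$ a second time before reaching the envelope. The case $j<k$ is symmetric. Hence $k$ and $k+1$ are the two best decisions of the mode near $y_k$, in either order. Taking the other SNRs very negative shows that (\ref{eq:forced}) holds for the edges of the path as well.

So $G$ is contained in every valid graph, and the minimal members of $\cA(d)$ are exactly the singletons $\{e\}$ with $e\in\cN_G(d)$. The claims about $\Theta^+$, $c(\theta)$ and $V(d)$ follow. Finally, $G$ has at most $M(K-1)+\binom M2(2K-1)<M^2K$ edges, so its average degree is less than $2M$. \ep

\end{document}
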